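# Replaying Random Steps: A Universal Lifting for Random Walks on Finite Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov chain with conductance $\Phi$ may need about $1/\Phi^2$ steps to mix, and no lifting of it mixes in fewer than $1/(2\Phi)$. The general constructions that approach this limit start from a multicommodity flow on the whole state space. We show that for random walks on finite groups no flow is needed. It suffices to draw a random string of steps, repeat it a random number of times, and start again. This lifting uses nothing about the group except an upper bound $T$ on $1/\Phi$.

For every finite group $G$ and every step distribution with generating support, the lifted walk mixes in time $T|G|^{o(1)}$. The factor $|G|^{o(1)}$ drops to $\exp((\log\log|G|)^{O(1)})$ if the composition factors of Lie type have bounded rank, and in particular if $G$ is solvable. Babai's diameter conjecture would give this for all groups.

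The proof rests on a structure theorem for Cayley graphs of large diameter, which uses the classification of finite simple groups. The same theorem determines the spectral gap of every symmetric random walk on $G$, up to the same factor.

## 1 Introduction

Chen, Lovász and Pak [7] showed that lifting a Markov chain, that is, splitting its states, can reduce the mixing time to about its square root. They characterized the best lifting by a multicommodity flow. Their main open question was how to find such a lifting in a form that an algorithm can use. Even for random walks on groups, their general construction needs a short word for every group element, and their explicit examples are designed one group at a time.

The usual explicit device is inertia: the walk tends to repeat its last step. Diaconis, Holmes and Neal [8] introduced it on the path, and Eberle and Lörler [10] have recently analyzed it on abelian groups. In a nonabelian group it can fail completely.

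**Example 1.1** Generate the dihedral group of order $2n$ by two reflections $x$ and $y$. The Cayley graph is a cycle, so the mixing time is $\Theta(n^2)$. Repeating a step only undoes it. But repeating the word $xy$ a uniformly random number of times between 1 and $n$ gives a uniform rotation.

This suggests repeating words rather than letters. A walker who does not know the group has to choose these words at random, and it is not clear that a random word is of any use.

**Example 1.2** Let $G=\mathbb Z_n^d\rtimes H$, where $H$ is a finite subgroup of $GL_d(\mathbb Z)$, and take generators with small translation parts. A word in the generators is an affine map $z\mapsto hz+v$. If $h$ fixes no nonzero vector, the powers of this word circle around a fixed point and get nowhere. We cannot wait for $h=1$, since $H$ may have $2^dd!$ elements.

We prove that random words work nevertheless. The *replay lifting* draws $n$ independent steps of the original walk and performs this string $a$ times, where $a$ and $n$ are random and $an\le T$. If $T\ge1/\Phi$, it mixes in time $\Gamma(G)\,T$. The factor $\Gamma(G)$ depends only on the abstract group. It is always $|G|^{o(1)}$, and it is $\exp((\log\log|G|)^{O(1)})$ when the composition factors of Lie type have bounded rank. The step distribution need not be symmetric, and neither the number of generators nor their smallest probability enters the bound.

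The reason is that, apart from the diameters of its simple factors, a group has only two ways to slow a walk down. The steps may almost always lie in a proper subgroup. Or a subgroup of small index may have a nontrivial homomorphism to the circle which the steps hardly move. Long words overcome the first obstacle, and repetition overcomes the second.

Lubotzky and Weiss [17] observed that abelian quotients of subgroups of small index obstruct expansion. Breuillard and Tointon [6] proved a converse for Cayley graphs whose diameter is at least a fixed power of $|G|$. Under the bounded rank hypothesis, our converse reaches down to diameter $\exp((\log\log|G|)^{O(1)})$. We descend a normal series in the manner of Babai and Seress [4]. Eberhard, Maini, Sabatini and Tracey [9] bound the worst diameter of a group through its composition factors and the exponents of its abelian sections. Here the exponents may be huge, and we need a bound that depends on the generators at hand.

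Section 3 contains the precise statements. The structure theorem is proved in section 4, and the lifting is analyzed in section 5.

## 2 Preliminaries

Throughout, $G$ is a nontrivial finite group,
$$L=\max(2,\lceil\log_2|G|\rceil),\qquad \ell=\lceil\log_2L\rceil .$$
Implied constants are absolute unless we say otherwise.

### 2.1 Mixing times and liftings

Let $\mu$ be a probability distribution whose support generates $G$. The random walk moves from $g$ to $gs$ with probability $\mu(s)$. Its stationary distribution $\pi$ is uniform, its ergodic flow is $Q(g,gs)=\mu(s)/|G|$, and its *conductance* is
$$\Phi=\min_{\emptyset\ne U\subsetneq G}\frac{Q(U,G\setminus U)}{\pi(U)\pi(G\setminus U)}\le 2 .$$
Taking $U$ to be a proper subgroup $K$ gives
$$\mu(G\setminus K)\ge\Phi/2. \tag{1}$$

A *lifting* is a finite irreducible chain with a map to $G$ that carries its ergodic flow to $Q$. As in [7], its *mixing time* $\widehat{\mathcal H}$ is the least mean length of a stopping rule that produces its stationary distribution $\widehat\pi$, from the worst starting state. By [7], every lifting satisfies
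$$\widehat{\mathcal H}\ge 1/(2\Phi). \tag{2}$$

We use the standard fill-up argument. Suppose that from every state some rule of mean length at most $t$ stops in a distribution $\sigma\ge c\widehat\pi$. Accept the final state $x$ with probability $c\widehat\pi_x/\sigma_x$, and otherwise repeat. This shows that $\widehat{\mathcal H}\le t/c$.

### 2.2 Conductance and representations

The *gap* of a distribution $\nu$ on $G$ is
$$\gamma(\nu)=\min\ \tfrac12\,\mathsf E_{g\sim\nu}\|\rho(g)\xi-\xi\|^2 ,$$
where $\rho$ ranges over finite-dimensional unitary representations with no nonzero invariant vector, and $\xi$ over unit vectors. For symmetric $\nu$ this is the usual eigenvalue gap.

**Lemma 2.1** *(a) For all such $\rho$ and all $\xi$, we have $\mathsf E_{s\sim\mu}\|\rho(s)\xi-\xi\|\ge\Phi\|\xi\|$.*

*(b) Consider the lazy walk which stays put with probability $1/2$ and otherwise makes a $\nu$-step. After $m\ge4(L+1)/\gamma(\nu)$ steps, it is at each element with probability at least $1/(2|G|)$.*

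**Proof.** (a) Let $g,g'$ be independent and uniform. The inequality
$$\mathsf E|f(gs)-f(g)|\ge\Phi\,\mathsf E|f(g')-f(g)|$$
holds for indicator functions by the definition of $\Phi$. Integrating over level sets extends it to real $f$, and averaging over linear functionals extends it to Euclidean-valued $f$. Take $f(g)=\rho(g)\xi$ and use $\mathsf E f(g')=0$.

(b) For a unit vector $\xi$, convexity gives
$$\big\|\mathsf E\,\tfrac12(\xi+\rho(g)\xi)\big\|^2\le1-\tfrac14\mathsf E\|\rho(g)\xi-\xi\|^2\le1-\gamma(\nu)/2 .$$
So after $m$ steps the Euclidean distance from the uniform distribution is at most $e^{-m\gamma(\nu)/4}\le1/(2|G|)$. □

### 2.3 Diameters of finite groups

Write $\operatorname{diam}(G,X)$ for the diameter of $G$ with respect to $X\cup X^{-1}$, and $\operatorname{diam}(G)$ for its maximum over generating sets $X$. Let $\beta(G)$ be the product of the $\ell$ largest values of $\operatorname{diam}(S)$, where $S$ runs over the nonabelian composition factors of $G$, with multiplicity. If there are fewer than $\ell$ such factors, take them all. Thus $\beta(G)=1$ for solvable $G$.

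We use the following known facts, in which $S$ is a nonabelian finite simple group. The first two depend on the classification.

**(F1)** If $S$ has a nontrivial complex projective representation of degree $e$, then $S$ is alternating of degree $O(e)$, or $|S|\le\exp(O(\log^2e))$ ([15]; see [14, Chapter 5]).

**(F2)** The order of $S$ is divisible by 4, $\operatorname{Out}(S)$ is solvable, and $|\operatorname{Out}(A_n)|\le4$ [14, Chapter 5]. Two elements generate $S$ [3], so $|\operatorname{Out}(S)|\le|S|^2$. Every element of $S$ is a commutator [16].

**(F3)** A solvable group of order at most $2^L$ has derived length $O(\ell)$ [11].

**(F4)** Let $F$ be the Fitting subgroup of a finite group $H$. Let $E$ be the product of the *components* of $H$, that is, its subnormal quasisimple subgroups. The components commute with each other and with $F$, and $C_H(EF)\le F$ [2, §31].

We also use Schreier's lemma: if $N\lhd G$ and $\operatorname{diam}(G/N,X)\le D$ for a generating set $X$ of $G$, then $N$ is generated by its elements of length at most $2D+1$.

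**Lemma 2.2** *$G$ has a series of normal subgroups in which $O(\ell^2)$ factors are abelian, and the others, at most $\ell$ in number, are direct products of nonabelian simple groups.*

**Proof.** Let $R$ be the solvable radical, and let $N/R=S_1\times\dots\times S_n$ be the socle of $G/R$. The group $G/N$ permutes the $S_i$, and the kernel of this action embeds in the solvable group $\prod\operatorname{Out}(S_i)$. Since $2^n$ does not divide $n!$, it follows from (F2) that $G/N$ has fewer than $n/2$ nonabelian composition factors.

Repeat with $G/N$. Initially $n\le L/5$, so after at most $\ell$ rounds the remaining quotient is solvable. Refine each solvable piece by its derived series and use (F3). □

The next bound is essentially due to Babai and Seress [4].

**Lemma 2.3** *If $S_1,\dots,S_n$ are nonabelian simple groups with $\operatorname{diam}(S_i)\le h$, then $\operatorname{diam}(S_1\times\dots\times S_n)\le12n^3h^2$.*

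**Proof.** Fix a generating set and an index $i$. Say that a set $I$ of other indices has cost $m$ if every element of $S_i$ is the $i$th coordinate of a word of length at most $m$ that is trivial on $I$. By Schreier's lemma, singletons have cost $h(2h+1)\le3h^2$. If $I$ and $I'$ have cost $m$, then $I\cup I'$ has cost $4m$, because every element of $S_i$ is a commutator. So the set of all other indices has cost $12n^2h^2$. Sum over $i$. □

## 3 Lifting by replay

Let $T\ge2$ be a power of two. A *run* is a random word $w$ chosen as follows.

1. Choose $j\in\{0,\dots,\log_2T\}$ with probability proportional to $1/((j+1)(j+2))$.
2. Choose $a$ uniformly in $\{1,\dots,2^j\}$ and, independently, $n$ uniformly in $\{1,\dots,T/2^j\}$.
3. Draw a word $u$ of $n$ independent letters from $\mu$, and put $w=u^a$.

Each $j$ has probability at least $1/((j+1)(j+2))$. The length of a run satisfies $|w|\le T$ and $\mathsf E|w|\ge T/4$.

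The *replay lifting* performs independent runs, one letter per step. Its state is $(g,w,i)$, where $g$ is the position, $w$ is the current run, and $i\in\{0,\dots,|w|-1\}$ is the number of letters of $w$ already used. The chain is irreducible, and its stationary distribution is
$$\widehat\pi(g,w,i)=\frac{\mathsf P(w)}{|G|\,\mathsf E|w|}.$$
A letter $s$ occurs $\mu(s)\,\mathsf E|w|$ times in a run on average. So the ergodic flow projects to $Q$, and this is a lifting.

Put
$$\Gamma(G)=2^{C\ell^4}\beta(G)^4,$$
where $C$ is a sufficiently large absolute constant.

**Theorem 3.1** *Let $G$ be a finite group and $\mu$ any distribution whose support generates $G$. If $T\ge\max(2,1/\Phi)$ is a power of two, then the replay lifting satisfies*
$$\widehat{\mathcal H}\le\Gamma(G)\,T .$$
*In particular, by (2), for the least such $T$ it is within a factor $8\Gamma(G)$ of the best of all liftings.*

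Known diameter bounds for simple groups give the following estimates.

- **All groups.** For every $\varepsilon>0$ we have $\operatorname{diam}(S)\le C_\varepsilon|S|^\varepsilon$ [6]. Hence $\beta(G)\le C_\varepsilon^{\ell}|G|^\varepsilon$, and $\Gamma(G)=|G|^{o(1)}$.
- **Solvable groups.** Here $\Gamma(G)=2^{O(\ell^4)}$.
- **Groups whose composition factors of Lie type have rank at most $r$.** Such factors have diameter $(\log|S|)^{O_r(1)}$ [5, 18], and $\operatorname{diam}(A_n)\le\exp(O(\log^4n\log\log n))$ [12]. Hence $\Gamma(G)\le2^{O_r(\ell^6)}$.

Babai's conjecture [4], that $\operatorname{diam}(S)\le(\log|S|)^{O(1)}$, would give $\Gamma(G)=2^{O(\ell^4)}$ for all $G$.

Suppose $\mu$ is uniform on a symmetric generating set $X$. Then $1/\Phi\le|X|\operatorname{diam}(G,X)$, and $\operatorname{diam}(G,X)=O(L/\sqrt{\gamma(\mu)})$ by [1]. So for the least admissible $T$, the replay lifting mixes in the square root of the original relaxation time, up to a factor $O(|X|L\,\Gamma(G))$.

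### 3.1 Twists

Put $q=2^{C_0\ell^2}$, where $C_0$ is a large absolute integer constant, fixed in section 4. In particular $q\ge L$.

A *twist* is a triple $\tau=(K,\psi,R)$. Here $K\le G$ has index at most $q$, the map $\psi:K\to\mathbb R/\mathbb Z$ is a nontrivial homomorphism, and $R$ is a set of right coset representatives of $K$. For $v\in R$ and $g\in G$, let $v\cdot g\in R$ represent the coset $Kvg$. Define
$$\theta(v,g)=\psi\big(vg(v\cdot g)^{-1}\big),\qquad |g|_\tau=\max_{v\in R}\|\theta(v,g)\|_{\mathbb T},$$
where $\|\cdot\|_{\mathbb T}$ is the distance to the nearest integer.

We have $\theta(v,gh)=\theta(v,g)+\theta(v\cdot g,h)$. So $|\cdot|_\tau$ is a *length function*: it is nonnegative, subadditive, invariant under inversion, and zero at the identity. Moreover,
$$(\rho_\tau(g)\xi)(v)=e^{2\pi i\theta(v,g)}\,\xi(v\cdot g)$$
is a unitary representation on $\mathbb C^R$, namely the one induced from $\psi$. It has no nonzero invariant vector, since for $k\in K$ the element $v^{-1}kv$ multiplies $\xi(v)$ by $e^{2\pi i\psi(k)}$.

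**Theorem 3.2** *Let $X$ generate $G$, and let $0<\delta\le1/2$. Suppose that for every twist $\tau$ some $x\in X$ has $|x|_\tau\ge\delta$. Then*
$$\operatorname{diam}(G,X)\le(q/\delta)^{O(\ell^2)}\beta(G)^2 .$$

This theorem also reduces the gap of the original walk to proper subgroups and to matrices of size at most $q$.

**Theorem 3.3** *Let $\mu$ be symmetric, with support generating $G$. Let $\gamma_0$ be the least of the numbers $\mu(G\setminus K)$, over proper subgroups $K$, and $1-\lambda_{\max}(\mathsf E_{s\sim\mu}\,\rho_\tau(s))$, over twists $\tau$. Then*
$$\gamma_0/\Gamma(G)\le\gamma(\mu)\le2\gamma_0 .$$

## 4 Cayley graphs of large diameter

### 4.1 Vectors with small orbits

The following lemma deals with the difficulty in example 1.2. The *norm* of an element of the group ring $\mathbb ZH$ is the sum of the absolute values of its coefficients.

**Lemma 4.1** *Let a finite group $H$ act linearly on a real space of dimension at most $d$, where $d\ge2$. Suppose that every eigenvalue of every element has order at most $d$. Then for each vector $y\ne0$ there is $\alpha\in\mathbb ZH$ such that $\alpha y\neq0$, and both the norm of $\alpha$ and the size of the orbit of $\alpha y$ are at most $\exp(O(\log^2d))$.*

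**Proof.** Call a quantity *small* if it is at most $\exp(O(\log^2d))$. We repeatedly replace $y$ by a nonzero vector $\alpha y$, and $H$ by a subgroup. At each stage $W$ denotes the span of the current orbit $Hy$, and we identify $H$ with its image in $GL(W)$. There are two reductions.

*First reduction.* Suppose that $H$ has an elementary abelian normal $p$-subgroup $B$ in which some nonidentity element fixes a nonzero vector. Then $p\le d$. Write $W=\bigoplus W_N$, where $W_N$ is the sum of the irreducible $B$-submodules with kernel $N$. There are at least two nonzero summands, and $H$ permutes them.

Suppose $y$ has nonzero projections on two summands. Choose $b\in B$ lying in exactly one of their kernels. The operator $1-b$ kills the $W_N$ with $b\in N$ and is injective on the others. The operator $1+b+\dots+b^{p-1}$ does the opposite. Applying one of them keeps $y$ nonzero and at least halves the total dimension of the summands on which $y$ has nonzero projection.

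Repeat until $y$ lies in a single summand. If it did so from the start, then $H$ is transitive on the nonzero summands, so this one has at most half the dimension of $W$. In either case replace $H$ by the stabilizer of the summand, which has index at most $d$.

*Second reduction.* Let $K_1,\dots,K_c$ be the components of $H$, and $E$ their product. Let $d_i\ge2$ be the least degree of a nontrivial complex representation of $K_i$. Each irreducible constituent $U$ of $W\otimes\mathbb C$ under $E$ is a tensor product of representations of the $K_i$. Hence
$$\sum_{i:\ K_i\text{ nontrivial on }U}\log_2 d_i\le\log_2\dim U. \tag{3}$$
Summing over the constituents gives $c\le d$.

Let $[W,K_i]$ be the span of the vectors $(1-k)z$ with $k\in K_i$ and $z\in W$. Suppose that $\dim[W,K_i]\le\frac12\dim W$ for some $i$. Replace $y$ by a nonzero vector $(1-k)hy$ with $k\in K_i$ and $h\in H$. Replace $H$ by the normalizer of $K_i$, which preserves $[W,K_i]$ and has index at most $d$.

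Each multiplication above has norm at most $d$ and accounts for a halving of the dimension. Each reduction passes to a subgroup of index at most $d$ and at least halves the dimension. So the total norm and the total index are small, and we may assume that neither reduction applies.

*The Fitting subgroup is small.* Every abelian normal subgroup now acts freely on $W\setminus\{0\}$. It is therefore cyclic, of order at most $d$. Let $B$ be maximal among the abelian subgroups of the Fitting subgroup $F$ that are normal in $H$, and put $P=C_F(B)$. Then $|F:P|\le d$.

By maximality, every abelian subgroup of $P$ that is normal in $H$ lies in $B$. In particular $Z(P)=B$. If $P$ had nilpotency class $m\ge3$, the $(m-1)$st term of its lower central series would be abelian and not central, which is impossible. So $P$ has class at most 2.

An irreducible complex constituent of $P$ is faithful on $Z(P)$, hence on $P$. Its character therefore vanishes off $Z(P)$, and $|P:B|$ is the square of its degree. Thus $|F|\le d^4$.

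*The alternating components have small index.* Each $K_i$ acts nontrivially on constituents that make up more than half of the dimension. Averaging (3) gives $\sum_i\log_2d_i\le2\log_2d$. In particular $c\le2\log_2d$. Put $S_i=K_i/Z(K_i)$. By (F1), the product of the orders of the nonalternating $S_i$ is small, and the alternating ones have degree $O(d)$.

Consider the elements of $H$ that centralize $F$ and act on $\prod S_i$ by inner automorphisms. They form a subgroup of index at most $|\operatorname{Aut}(F)|\,c!\prod|\operatorname{Out}(S_i)|$, which is small. An automorphism of the perfect group $E$ that is trivial modulo $Z(E)$ is trivial, so by (F4) this subgroup lies in $EF$. Since $Z(E)\le F$, the product $E_0$ of the components with $S_i$ alternating has small index in $H$.

*A vector with a small orbit under $E_0$.* For a component with quotient $A_n$ and a set $I$ of five of the $n$ points, take the commutator subgroup of the preimage of $\operatorname{Alt}(I)$. Call this perfect group a *piece*. Two pieces are *disjoint* if they lie in different components or use disjoint sets. Disjoint pieces commute modulo $Z(E)$, and being perfect, they commute.

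Choose a maximal family of pairwise disjoint pieces $P_1,\dots,P_k$, possibly empty, with elements $h_i\in P_i$ such that
$$y'=(1-h_1)\cdots(1-h_k)\,y\ne0 .$$
Some irreducible complex constituent of $P_1\times\dots\times P_k$ is then nontrivial on every factor. So $2^k\le d$, which also bounds the norm of this multiplier.

By maximality, $y'$ is fixed by every piece disjoint from the family. In each component with at least five unused points, these pieces generate a group that maps onto the alternating group of the unused points. So the orbit of $y'$ under $E_0$ has size at most $|F|\cdot O(d)^{5k+4c}$, which is small. Hence its orbit under $H$ is small. □

We fix $C_0$ so that, for $d=2L^2$, both bounds in the lemma are at most $q$.

### 4.2 One abelian layer

**Lemma 4.2** *Let $X$ and $\delta$ be as in theorem 3.2, and put $\varepsilon=\delta/(4q)$. Let $N\le M$ be normal subgroups of $G$ with $M/N$ abelian, and let $D=\operatorname{diam}(G/M,X)$. Then*
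$$\operatorname{diam}(G/N,X)\le D+(5D+1)L^3/\varepsilon .$$

**Proof.** We keep the values of $L$ and $q$ fixed. A twist of $G/N$ pulls back to a twist of $G$ with the same lengths, so we may assume $N=1$. Write $A=M$.

Choose representatives $\sigma(h)$ of length at most $D$ for the cosets $h\in G/A$, with $\sigma(1)=1$. Let $\Sigma$ consist of all conjugates of the elements of $A$ of length at most $3D+1$. This set generates $A$. Since $A$ is abelian, it is enough to conjugate by the $\sigma(h)$, so the elements of $\Sigma$ have length at most $5D+1$.

Take a maximal sequence $a_1,\dots,a_m\in\Sigma$ whose $2^m$ subproducts are distinct. Then $m\le L$, and by maximality
$$\text{every }a\in\Sigma\text{ has the form }\textstyle\prod a_i^{e_i}\text{ with }e_i\in\{-1,0,1\}. \tag{4}$$

*Claim.* Every nontrivial homomorphism $\chi:A\to\mathbb R/\mathbb Z$ has $\|\chi(a)\|_{\mathbb T}\ge\varepsilon$ for some $a\in\Sigma$.

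The claim implies the lemma. By (4), each nontrivial $\chi$ has $\|\chi(a_i)\|_{\mathbb T}\ge\varepsilon/L$ for some $i$. Consider $\prod a_i^{n_i}$, with the $n_i$ independent and uniform in $\{0,\dots,\lceil L/\varepsilon\rceil-1\}$. Summing a geometric series shows that all its nontrivial Fourier coefficients have modulus at most $1/2$. For a product of $L$ independent copies they are at most $1/|A|$, so this product takes every value in $A$. Thus each element of $A$ is a product of at most $L^3/\varepsilon$ elements of $\Sigma$.

Suppose the claim fails for $\chi$. We construct a twist that violates the hypothesis on $X$.

Let $y:\Sigma\to(-\varepsilon,\varepsilon)$ be the function congruent to $\chi$ modulo 1. It is nonzero, because $\Sigma$ generates $A$. Let $W$ be the space of functions $z:\Sigma\to\mathbb R$ such that $\sum\pm z(c_i)=0$ for every relation $\prod c_i^{\pm1}=1$ with at most $L+1$ factors $c_i\in\Sigma$. Then $y\in W$, since each such sum for $y$ is an integer of modulus less than $(L+1)\varepsilon<1$.

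By (4), $\dim W\le L$. The group $G$ acts on $W$ by conjugating the argument, and this representation is defined over $\mathbb Q$. So an eigenvalue of order $n$ has $\varphi(n)\le L$, where $\varphi$ is Euler's function. This gives $n\le2L^2$.

Lemma 4.1 provides $\alpha\in\mathbb ZG$ of norm at most $q$ such that $z=\alpha y$ is nonzero and its stabilizer $K$ has index at most $q$. Note that $A\le K$. On $\Sigma$ we have $|z|<q\varepsilon$, and $z$ is congruent to the homomorphism $\chi'=\alpha\chi$. So $\chi'$ is nontrivial and is invariant under $K$.

We extend $\chi'$ to $K$ by the usual averaging of a cocycle. For $h,h'\in K/A$ put
$$c(h,h')=z\big(\sigma(h)\sigma(h')\sigma(hh')^{-1}\big).$$
Associativity and the invariance of $\chi'$ give
$$c(h,h')+c(hh',h'')=c(h',h'')+c(h,h'h'')$$
modulo 1. Since $4q\varepsilon<1$, this holds in $\mathbb R$. Let $f(h)$ be the average of $c(h,h')$ over $h'$. Averaging the identity over $h''$ yields
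$$c(h,h')=f(h)+f(h')-f(hh').$$
Hence $\psi(a\sigma(h))=\chi'(a)+f(h)$ defines a homomorphism $K\to\mathbb R/\mathbb Z$. It extends $\chi'$, so it is nontrivial.

If $k=a\sigma(h)\in K$ has length at most $2D+1$, then $a\in\Sigma$, and so $\|\psi(k)\|_{\mathbb T}<2q\varepsilon<\delta$. Since $A\le K$, we can choose a set $R$ of right coset representatives of $K$, all of length at most $D$. The twist $\tau=(K,\psi,R)$ then has $|x|_\tau<\delta$ for every $x\in X$, a contradiction. □

**Proof of theorem 3.2.** Descend the series of lemma 2.2, keeping track of $1+\operatorname{diam}(G/N,X)$. By lemma 4.2, an abelian factor multiplies this quantity by at most $24qL^3/\delta$. By Schreier's lemma and lemma 2.3, a product of simple groups of diameter at most $h$ multiplies it by at most $25L^3h^2$. There are at most $\ell$ factors of the second kind, so the corresponding values of $h$ have product at most $\beta(G)$. □

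### 4.3 From diameter to gap

**Proposition 4.3** *Let $\nu$ be a distribution on $G$ and $0<\delta\le1/2$. Suppose that $\nu(G\setminus K)\ge\delta$ for every proper subgroup $K$, and $\nu\{g:|g|_\tau\ge\delta\}\ge\delta$ for every twist $\tau$. Then*
$$1/\gamma(\nu)\le(q/\delta)^{O(\ell^2)}\beta(G)^4 .$$

**Proof.** There are at most $|G|^L$ subgroups and at most $|G|^{L+1+q}$ twists. Let $X$ consist of $m=\lceil(3qL+2)/\delta\rceil$ independent samples from $\nu$. By the union bound, with probability at least $1/2$ the set $X$ generates $G$ and satisfies the hypothesis of theorem 3.2. Let $D$ be the bound in that theorem.

Fix $\rho$ and a unit vector $\xi$ as in the definition of the gap. The vectors $\rho(g)\xi$ average to zero, so some $g$ moves $\xi$ by at least 1. On the event above, some element of $X$ therefore moves $\xi$ by at least $1/D$. Taking expectations gives $m\,\mathsf E_{g\sim\nu}\|\rho(g)\xi-\xi\|^2\ge1/(2D^2)$. □

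**Proof of theorem 3.3.** The upper bound follows from the definition of the gap, from (1), and from $\gamma(\mu)\le\Phi$.

For the lower bound, let $\nu$ be the law of $n=\lceil2/\gamma_0\rceil$ steps of the lazy $\mu$-walk. We check the hypotheses of proposition 4.3 with $\delta=1/10$.

For a twist, $\mathsf E_\nu\,\rho_\tau(g)$ has norm at most $(1-\gamma_0/2)^n\le1/e$. If $|g|_\tau<1/10$ held with probability more than $0.9$, the constant vector would show that this norm is at least $0.9\cos(\pi/5)-0.1>1/e$.

For a proper subgroup $K$, put $p=\mu(G\setminus K)\ge\gamma_0$. The lazy walk on the right cosets of $K$ is symmetric. It leaves $K$ with probability $p/2$, and enters $K$ from any other coset with probability at most $p/2$. By induction on the number of steps, $\nu(K)\le\frac12+\frac12(1-p)^n<0.9$.

Finally, $\gamma(\nu)=1-(1-\gamma(\mu)/2)^n\le2\gamma(\mu)/\gamma_0$. □

## 5 Mixing of the replay lifting

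From now on $T\ge\max(2,1/\Phi)$, and $\nu$ is the distribution of the group element represented by a run. A *random word* has independent letters drawn from $\mu$. We verify the hypotheses of proposition 4.3, starting with a maximal inequality of Ottaviani's type.

**Lemma 5.1** *Let $|\cdot|$ be a length function on $G$. Suppose that a random word, whose number of letters is uniform in $\{1,\dots,T\}$, represents an element $g$ with $|g|\ge\delta$ with probability at most $\eta$. Then with probability at least $1-8\eta$, every prefix $g$ of a random word of $T$ letters has $|g|<4\delta$.*

**Proof.** We may assume $\eta\le1/4$. Let $g_n$ be the prefix with $n$ letters, and let $n_0$ be the first time that $|g_n|\ge2\delta$. Condition on $n_0\le T/2$. The expected number of $m\in\{1,\dots,T/2\}$ with $|g_{n_0}^{-1}g_{n_0+m}|<\delta$ is at least $T/2-\eta T\ge T/4$. For each of them, $|g_{n_0+m}|>\delta$. Hence $\mathsf P(n_0\le T/2)\le4\eta$. Apply this to both halves of the word. □

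**Lemma 5.2** *Every proper subgroup $K$ has $\nu(G\setminus K)\ge1/50$.*

**Proof.** Let $\eta$ be the probability that a run with $j=0$ lies outside $K$. Apply lemma 5.1 to the indicator of $G\setminus K$, with $\delta=1/4$. Using (1), we get $1-8\eta\le\mu(K)^T\le e^{-1/2}$, so $\eta\ge1/25$. The value $j=0$ has probability at least $1/2$. □

The next proposition is where repetition is used. Roughly, repeating words $2^j$ times detects phases of size $2^{-j}$. Adding up all the scales controls the mean displacement of a vector, rather than its mean square. This is why $1/\Phi$ appears in place of $1/\Phi^2$.

**Proposition 5.3** *Let $b=C_1q^5$, where $C_1$ is a large absolute integer constant, and let $\delta=b^{-2}$. Then every twist $\tau$ satisfies $\nu\{g:|g|_\tau\ge\delta\}\ge\delta$.*

**Proof.** Suppose this fails for $\tau=(K,\psi,R)$. Given any value $j\le L$, a run then has $|w|_\tau\ge\delta$ with probability at most $\eta=(L+2)^2\delta$. For large $C_1$,
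$$12\eta\le8b\eta\le1/(8q).$$

For a letter $s$, let $\omega(v,s)\in(-\frac12,\frac12]$ represent $\theta(v,s)$. For a word $u=s_1\cdots s_n$, define the real number
$$\omega(v,u)=\sum_i\omega(v\cdot s_1\cdots s_{i-1},\,s_i).$$
It is congruent to $\theta(v,u)$ modulo 1.

Call $u$ *calm* if all its prefixes $g$ have $|g|_\tau<4\delta$. Its letters then have $|s|_\tau<8\delta$. Since $16\delta<1$, induction on the prefixes gives $|\omega(v,u)|<4\delta$ for every $v$. By lemma 5.1, a random word of at most $T$ letters is calm with probability at least $1-8\eta$.

*Step 1: closed words have small phase.* For each real $t\ge1$ we define an integer $N=N(t)\ge0$ with the following property. If the number of letters of a random word $u$ is uniform in $\{0,\dots,N\}$, then for every $v\in R$,
$$\mathsf P\big(v\cdot u=v\ \text{ and }\ |t\,\omega(v,u)|>1\big)\le1/(8q). \tag{5}$$

If $t\le b/4$, take $N=bT$. Split $u$ into at most $b$ words of at most $T$ letters. With probability at least $1-8b\eta$ they are all calm, and then $|\omega(v,u)|\le4b\delta\le1/t$.

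If $t>b/4$, let $j\ge0$ be least with $2^j\ge\min(4\delta t,|G|)$, and take $N=\lfloor T/2^j\rfloor$. Note that $j\le L$. The empty word never contributes to (5). So we may assume that $2^j\le T$ and that $u$ is distributed as in a run with this $j$.

By Markov's inequality, with probability at least $1-12\eta$ the word $u$ is calm and fewer than a quarter of the exponents $a\in\{1,\dots,2^j\}$ have $|u^a|_\tau\ge\delta$. Then every positive $a\le2^{j-1}$ is a difference of two of the remaining exponents. It follows, trivially so when $j=0$, that $|u^a|_\tau<4\delta$ for all $a\le2^j$.

If in addition $v\cdot u=v$, then $\theta(v,u^a)$ is congruent to $a\,\omega(v,u)$. Induction on $a$ gives $|a\,\omega(v,u)|<4\delta$ for all $a\le2^j$. If $2^j\ge4\delta t$, we get $|t\,\omega(v,u)|\le1$. If $2^j\ge|G|$, taking $a$ to be the order of $u$ in $G$ gives $\omega(v,u)=0$. This proves (5).

In the second case $T/(N+1)\le2^j\le1+\min(8\delta t,2|G|)$. Therefore
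$$\int_1^\infty\frac{dt}{(N(t)+1)\,t^2}\le\frac1T\left(\frac5b+8\delta\big(1+\ln(b|G|)\big)\right)=O\!\left(\frac1{bT}\right). \tag{6}$$

*Step 2: almost invariant vectors.* Define unitary operators on $\mathbb C^R$ by
$$(U_t(s)\xi)(v)=e^{it\omega(v,s)}\xi(v\cdot s),$$
and let $M_t=\mathsf E_{s\sim\mu}U_t(s)$. Fix $v$ and $t$, and put
$$\xi=\frac1{N+1}\sum_{n=0}^NM_t^n\mathbf 1_v .$$
Then $\|\xi\|\le1$ and $\|\xi-M_t\xi\|\le2/(N+1)$. Hence
$$\mathsf E_{s\sim\mu}\|U_t(s)\xi-\xi\|^2=2\operatorname{Re}\langle\xi-M_t\xi,\xi\rangle\le\frac4{N+1}. \tag{7}$$

With $u$ as in (5), we have $\xi(v)=\mathsf E\big[e^{it\omega(v,u)}\mathbf 1_{v\cdot u=v}\big]$. The walk on $R$ is doubly stochastic, and its expected number of visits to $v$ in times $0,\dots,N$ is largest when it starts at $v$. So $\mathsf P(v\cdot u=v)\ge1/q$. By (5) and $\cos1>1/2$,
$$|\xi(v)|\ge\frac1{2q}-\frac32\cdot\frac1{8q}\ge\frac1{4q}. \tag{8}$$

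*Step 3: one potential for all scales.* Give each arc $(v,v')$ of $R$ the weight $p(v,v')=\mu\{s:v\cdot s=v'\}$. The arcs of positive weight connect $R$. Ignoring their directions, take a spanning tree of maximum weight. Every arc on the tree path between $v$ and $v'$ has weight at least $p(v,v')$.

For each tree arc $e=(v,v')$, draw a letter $s_e$ from $\mu$ conditioned on $v\cdot s_e=v'$. Choose $f:R\to\mathbb R$ so that the *defect*
$$\Delta(v,s)=\omega(v,s)+f(v\cdot s)-f(v)$$
vanishes on every tree arc with its chosen letter.

Fix $v$ and $t$, and let $\xi$ be the vector of step 2. It does not depend on the letters $s_e$. Put $\zeta=e^{-itf}\xi$, and for $x\in R$ put
$$r(x,s)=|(U_t(s)\xi-\xi)(x)|=|e^{it\Delta(x,s)}\zeta(x\cdot s)-\zeta(x)| .$$
Across a tree arc $e$ starting at $x$, the value of $\zeta$ changes by exactly $r_e=r(x,s_e)$ in modulus. So if $v\cdot s=v'$, then
$$|\xi(v)|\,|e^{it\Delta(v,s)}-1|\le r(v,s)+\sum_e r_e ,$$
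where $e$ runs over the tree path between $v$ and $v'$.

The right side has at most $q$ terms. Square it, apply Cauchy–Schwarz, multiply by $\mu(s)$, and sum over the $s$ with $v\cdot s=v'$. Since $p(v,v')\le p(e)$ along the path, the expectation of the result over the letters $s_e$ is at most $2q$ times the left side of (7). Summing over $v'$ and using (8), we obtain
$$\mathsf E\,|e^{it\Delta(v,s)}-1|^2\le\frac{128q^4}{N(t)+1},$$
where the expectation is over $s\sim\mu$ and the $s_e$.

For every real $x$,
$$\min(1,|x|)=O\left(\int_1^\infty|e^{itx}-1|^2\,\frac{dt}{t^2}\right).$$
For $|x|\le1$ this follows by rescaling $t$, and for $|x|\ge1$ by integrating over $[1,2]$ only. Together with (6), it shows that for some choice of the $s_e$,
$$\mathsf E_{s\sim\mu}\sum_{v\in R}\min(1,|\Delta(v,s)|)=O\!\left(\frac{q^5}{bT}\right).$$

Now take $\xi_0=e^{2\pi if}$. Then $\|\xi_0\|\ge1$, and
$$\|\rho_\tau(s)\xi_0-\xi_0\|\le2\pi\sum_v\min(1,|\Delta(v,s)|).$$
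Lemma 2.1(a) gives $\Phi=O(1/(C_1T))$. For large $C_1$ this contradicts $T\ge1/\Phi$. □

**Proof of theorem 3.1.** By lemma 5.2 and proposition 5.3, proposition 4.3 applies to $\nu$ with $\delta=2^{-O(\ell^2)}$. Hence
$$m=\lceil4(L+1)/\gamma(\nu)\rceil\le2^{O(\ell^4)}\beta(G)^4 .$$

From any state, use the following stopping rule. Finish the current run. Perform a $\operatorname{Binomial}(m,1/2)$ number of further runs. Then make a number of steps chosen uniformly from $\{0,\dots,T-1\}$, and stop. This takes at most $(m+2)T$ steps.

By lemma 2.1(b), the rule stops at $(g,w,i)$ with probability at least
$$\frac1{2|G|}\cdot\mathsf P(w)\cdot\frac1T\ge\frac18\,\widehat\pi(g,w,i).$$
The fill-up argument gives $\widehat{\mathcal H}\le8(m+2)T\le\Gamma(G)T$. □

## 6 Concluding remarks

The general liftings of [7] and [13] must be computed from the chain. The replay lifting needs only the ability to draw a step and to remember the current word.

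Its gain is in the dependence on $\Phi$. For walks that already mix in time polynomial in $\log|G|$, such as the usual card shuffles, the factor $\Gamma(G)$ exceeds the gain and theorem 3.1 says nothing new. A factor of order $\log|G|$ is unavoidable in that theorem, since an expanding Cayley graph of bounded degree has constant conductance and logarithmic diameter. We do not know whether $\Gamma(G)$ can be replaced by a fixed power of $\log|G|$, even for solvable groups.

The question of Chen, Lovász and Pak for general chains is not settled here. Replay makes sense for any chain whose steps are random permutations of the state space, and a natural next case is a walk on the cosets of a subgroup. Theorem 3.1 bounds the mixing of such a walk through the conductance of the group. It would be interesting to replace this by the conductance of the coset space.
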